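# The price of penalties in convex reformulations of polynomial binary optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial in binary variables becomes quadratic when $m$ products are replaced by auxiliary variables, whose meaning is enforced by constraints or by penalties. We determine the cost of the second option when the unconstrained problem is convexified optimally in the same variables (the QCR method). For a given quadratization scheme, a quadratic penalty that preserves the optimal value can achieve $1+m/8$ times the root gap of the constraint-based method PQCR, and this factor is exactly optimal in the worst case. We then consider penalties that, like Rosenberg's, preserve the value of the polynomial at every point. For one monomial of degree $n$, we optimize over all such penalties and all families of at most $m$ products, where $n-2\le m\le 2^n$. With $\lambda=\log_2(2+m/n)$, one plus the best gap is $\Theta(n/\lambda)$ for $-x_1\cdots x_n$ and $\Theta(\min\{\sqrt n,n/\lambda\})$ for $x_1\cdots x_n$. A bounded gap therefore requires $2^{\Omega(n)}$ product variables, whereas $n-2$ suffice with constraints. In fixed degree, the best such penalty multiplies the distance between the PQCR bound and the maximum of the polynomial by $O(\sqrt m)$, and cubic polynomials attain this order.

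**Keywords:** polynomial binary optimization; quadratization; penalty function; convexification; lower bound.

## 1 Introduction

We study root bounds for the problem

$$
(\mathrm P)\qquad \min_{x\in\{0,1\}^n} f(x)=\sum_{M\subseteq[n]}a_Mx_M,\qquad\text{where } x_M=\prod_{i\in M}x_i .
$$

Crama, Elloumi, Lambert and Rodríguez-Heck [7] organize a large class of solution methods for (P) into three phases. A *quadratization scheme* first selects $m$ products $x_E$, to be represented by variables $z_E$. The relations $z_E=x_E$ are next enforced by linear constraints or by penalties. Finally, the quadratic problem is linearized or made convex.

Their strongest convexification, `PQCR` [8], relies on the constraints, and its combinations with penalties are left empty in their Table 1. They instead combine the penalties of Rosenberg [19] and of Anthony et al. [2] with `QCR` [3]. The resulting methods, `ROS-Q*` and `ABCG-Q*`, perform poorly in their experiments. One may hope that better weights, other penalty functions or a richer scheme would give good bounds. We determine how far such changes can go.

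**Our contribution.** We allow any quadratic function of the original and product variables that agrees with $f$ when all relations $z_E=x_E$ hold. It is an *exact penalty function* if its minimum is $\min f$. It is a *penalty quadratization* if minimizing over the auxiliary variables returns $f(x)$ for every $x$. The *gap* of a root bound is its distance to $\min f$, and its *width* is its distance to $\max f$. For `QCR` bounds we prove the following.

1. On every scheme, some exact penalty function has at most $1+m/8$ times the gap of `PQCR`. For every $m\ge2$, there are a quartic polynomial and a scheme on which none does better (Theorem 3).

2. Let $n-2\le m\le2^n$ and $\lambda=\log_2(2+m/n)$. The least width of a penalty quadratization with at most $m$ products is
$$
\Theta(n/\lambda)\ \text{ for }-x_1\cdots x_n,\qquad \Theta(\min\{\sqrt n,\,n/\lambda\})\ \text{ for }x_1\cdots x_n
$$
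(Theorem 5). With constraints, every scheme gives gaps $0$ and at most $1/8$, respectively. A related polynomial gives an exponential separation for exact penalty functions, over all its schemes (Theorem 8).

3. In fixed degree, some penalty quadratization has $O(\sqrt m)$ times the width of `PQCR`, and this order is attained in degree three (Theorem 10 and Example 1). On every cubic polynomial, the width of `ROS-Q*` is within a constant factor of the best over all schemes and penalty quadratizations (Corollary 12).

The obstruction comes from requiring every auxiliary variable to be a product. It disappears when slack variables are allowed (Propositions 4 and 9).

**Outline of the paper.** Section 2 reviews earlier work and expresses the bounds as sums of squares. Section 3 treats a given scheme, Section 4 a single monomial, and Section 5 polynomials of fixed degree. Section 6 discusses the scope of the results.

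## 2 Literature review and basic concepts

### 2.1 Earlier work

Lower bounds for quadratizations have mostly concerned the number of auxiliary variables [2, 5, 10]. By this measure monomials are easy. One variable suffices for the negative monomial [9], and $\lceil\log_2n\rceil-1$ are necessary and sufficient for the positive one [5]. Liu et al. [14] give the least multiplier for which a Rosenberg substitution is valid. These results do not address the bound obtained after convexification.

Lower bounds for sum-of-squares hierarchies, such as [12], limit constraints and penalties alike. In our examples, a small sum-of-squares certificate exists but no penalty can exploit it.

Lasserre [13] moves linear equations into the objective as squares, and reports semidefinite bounds that are typically as good as those of the constrained problem. We use his device in Proposition 4. For the product relations themselves, the closest work is [7], which compares constraints and penalties theoretically after linearization and experimentally after convexification. We know of no earlier lower bound on the `QCR` gap that holds for all penalties.

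Several tools are borrowed. Knop et al. [11, Lemma 3.1] fix variables to zero to make a sparse polynomial have low degree, and then bound its sensitivity following Nisan and Szegedy [16]. We use the same first step. The inequalities $t(t-1)\ge0$ for integer-valued affine forms $t$ are those of Boros and Hammer [6]. The Möbius forms in Section 4.2 are the linearized factors of Sherali and Adams [20].

### 2.2 Penalty reformulations

Following [7], a *scheme* for a monomial $M$ with $|M|\ge3$ writes $M$ as the union of two nonempty proper subsets. It does the same, recursively, for each resulting set with at least two elements. It is *disjoint* if the two parts are always disjoint. A scheme for $f$ consists of a scheme for each monomial of degree at least three.

Let $\mathcal E$ be the family of all parts with at least two elements, and let $m=|\mathcal E|$. A disjoint scheme for one monomial of degree $n$ has $m=n-2$. We also consider arbitrary *families* $\mathcal E$ of subsets of $[n]$ of size at least two. These cover schemes extended by monomials with coefficient zero.

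The vector $z=(x,y)$ has coordinates $z_{\{i\}}=x_i$ for $i\in[n]$ and $z_E$ for $E\in\mathcal E$. We set $z_\emptyset=1$. The *consistent* vector $z(x)$ is defined by $z_E=x_E$ for all $E$.

**Definition 1.** Let $h$ be a quadratic polynomial with $h(z(x))=f(x)$ for all binary $x$. Then $h$ is

- an *exact penalty function* if $h(z)\ge\min f$ for all binary $z$;
- a *penalty quadratization* if $h(x,y)\ge f(x)$ for all binary $(x,y)$.

The second property implies the first. The Rosenberg and ABCG functions have the second property [7, Theorems 4 and 5].

Given a scheme, fix for each $E\in\mathcal E$ one of its decompositions $E=l(E)\cup r(E)$, and put $t_E=z_{l(E)}+z_{r(E)}-2z_E$. On binary points, Rosenberg's penalty equals

$$
q_E=\tfrac12t_E(t_E-1)=\tfrac12\left(t_E-\tfrac12\right)^2-\tfrac18 . \tag{1}
$$

It is a nonnegative integer, and it vanishes exactly when $z_E=z_{l(E)}z_{r(E)}$. Thus $z$ is consistent if and only if all $q_E$ vanish.

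### 2.3 Root bounds as sums of squares

The `QCR` bound $\operatorname{qcr}(h)$ is the best bound obtained by minimizing, over the unit box, a convex quadratic function that agrees with $h$ on binary points. We write $\operatorname{pqcr}(f,\mathcal E)$ for the `PQCR` bound. By [8, Theorem 1], it is the value of the semidefinite program (`SDP'`) of [7], with all its constraints.

**Lemma 1.** *Let $v$ range over affine maps with values in a Euclidean space.*

*(a) $\operatorname{qcr}(h)$ is the largest $\gamma$ such that, for some $v$, $h(z)-\gamma=\|v(z)\|^2$ for all binary $z$.*

*(b) $\operatorname{pqcr}(f,\mathcal E)$ is the largest $\gamma$ such that, for some $v$, $f(x)-\gamma=\|v(z(x))\|^2$ for all binary $x$.*

*Proof.* Both statements are standard. In (a), the function $\gamma+\|v\|^2$ is convex and at least $\gamma$. Conversely, let a convex quadratic function attain its minimum $\gamma$ over the box at $z^*$. It can be written as
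$$
\gamma+(z-z^*)^TQ(z-z^*)+\sum_Eg_E(z_E-z_E^*),\qquad Q\succeq0 .
$$
By optimality, each nonzero term of the sum is $|g_E|z_E$ or $|g_E|(1-z_E)$, which is a square on binary points. The largest $\gamma$ exists because an affine map that is bounded on the cube has bounded coefficients.

In (b), the program (`SDP'`) optimizes over positive semidefinite matrices whose $(E,F)$ entry depends only on $E\cup F$ and whose $(\emptyset,\emptyset)$ entry is $1$. The moments of the uniform distribution on $x$ give a positive definite solution. Hence the dual optimum is attained and has the same value. The dual is the problem stated in (b). □

It follows that $\operatorname{qcr}$ is superadditive and positively homogeneous. By (1), $\operatorname{qcr}(q_E)\ge-1/8$. For binary $b,c$ we also have

$$
1-bc=\tfrac12\left[(1-b)^2+(1-c)^2+(b-c)^2\right],\qquad bc+\tfrac18=\tfrac12\left(b+c-\tfrac12\right)^2. \tag{2}
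$$

*Remark 1.* Definition 1 allows ties with inconsistent points. On a scheme, adding $\varepsilon\sum_Eq_E$ removes them and lowers the bound by at most $\varepsilon m/8$.

We define
$$
\operatorname{gap}(h)=\min f-\operatorname{qcr}(h),\qquad W(h)=\max f-\operatorname{qcr}(h),
$$
and write $\operatorname{gap}_0$ and $W_0$ for the gap and width of `PQCR`. For an optimal map $v$ in Lemma 1, we use the notation

$$
v(z)=\sum_EA_Ez_E,\qquad V(x)=v(z(x))=\sum_EA_Ex_E,
$$

where $A_E=0$ for nonempty sets $E$ without a variable. On binary points, $\|V(x)\|^2$ is at most $W(h)$ in case (a) and at most $W_0$ in case (b). The next lemma will be applied to $V$.

**Lemma 2.** *Let $P(x)=\sum_EC_Ex_E$ have vector coefficients and degree at most $k$, and let $\|P\|\le K$ on $\{0,1\}^n$. Write $P=\sum_SB_Ss_S$ in the variables $s_i=2x_i-1$. Then:*

*(a) $\sum_S\|B_S\|^2\le K^2$ and $\|\sum_iB_{\{i\}}\|\le kK$.*

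*(b) $\|P(x)\|\le6^kK$ for $x\in\{-1,1\}^n$, and $\sum_E\|C_E\|^2\le36^kK^2$.*

*(c) $\|\sum_{|E|=j}C_Ex_E\|\le(2k^2)^jK$ for $x\in\{0,1\}^n$.*

*Proof.* By multilinearity, $\|P\|\le K$ on $[0,1]^n$. A univariate polynomial $p$ of degree at most $k$ that is bounded by $K$ on $[-1,1]$ satisfies
$$
|p'(0)|\le kK,\qquad |p(3)|\le6^kK,\qquad \max_{[-1,1]}|p'|\le k^2K,
$$
by the inequalities of Bernstein, Chebyshev and Markov [18]. These extend to vector values by taking inner products with unit vectors.

For (a), use Parseval's identity, and apply the first inequality to $\tau\mapsto P(\frac{1+\tau}2\mathbf 1)$. For (b), apply the second to $\tau\mapsto P(\frac12\mathbf 1+\frac\tau3(x-\frac12\mathbf 1))$, and then average $\|P(x)\|^2$ over $\{-1,1\}^n$. For (c), apply the third $j$ times to $\tau\mapsto P(\tau x)$, rescaled to the interval $[0,1]$. □

## 3 Exact penalties for a given scheme

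**Theorem 3.** *(a) For every polynomial and every scheme with $m$ auxiliary variables, some exact penalty function $h$ satisfies*
$$
\operatorname{gap}(h)\le(1+m/8)\operatorname{gap}_0 .
$$
*(b) For every $m\ge2$, there are a quartic polynomial and a disjoint scheme with $m$ auxiliary variables such that $\operatorname{gap}_0=1$ and every exact penalty function on this scheme has gap at least $1+m/8$.*

*Proof.* (a) Take $v$ from Lemma 1(b), and let
$$
h=\operatorname{pqcr}(f,\mathcal E)+\|v\|^2+\operatorname{gap}_0\sum_{E\in\mathcal E}q_E .
$$
This function agrees with $f$ on consistent points. On other binary points it is at least $\operatorname{pqcr}(f,\mathcal E)+\operatorname{gap}_0=\min f$. The bound follows from (1).

(b) The original variables are $b_i,c_i$ for $i\in[m]$, and $u_1,u_2,u_3$. Let $y_i$ represent $b_ic_i$, and put

$$
t_i=b_i+c_i-2y_i,\qquad \ell=1+\sum_{i=1}^mt_i-(m+2)(u_1+u_2+u_3-1).
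$$

Define $f$ as the value of $\ell^2-1$ on consistent points. Its monomials of degree at least three have the form $b_ic_iw$, with $w$ an original variable, or $b_ic_ib_jc_j$. The $m$ pairs therefore form a disjoint scheme.

On consistent points $t_i\in\{0,1\}$, so $\ell$ is a nonzero integer. It can equal $1$. Hence $\min f=0$, and $\operatorname{gap}_0\le1$ by Lemma 1(b).

Let $h$ be an exact penalty function. Two distinct multilinear monomials of degree at most two in $z$ agree on consistent points only if both belong to $\{y_i,\,b_ic_i,\,b_iy_i,\,c_iy_i\}$ for some $i$. Distinct monomials in the original variables are linearly independent. Consequently, on binary points,

$$
h=\ell^2-1+\sum_{i=1}^m\Big[\alpha_i\,y_i(1-b_i)+\beta_i\,y_i(1-c_i)+\eta_i\,(b_i-y_i)(c_i-y_i)\Big]
$$

for some real numbers $\alpha_i,\beta_i,\eta_i$. Each of the following binary points has $\ell=0$.

| $(b_i,c_i,y_i)$ | every other triple | $u_1+u_2+u_3$ | value of $h$ |
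|---|---|---|---|
| $(0,1,1)$ | $(0,0,0)$ | $1$ | $\alpha_i-1$ |
| $(1,0,1)$ | $(0,0,0)$ | $1$ | $\beta_i-1$ |
| $(1,1,0)$ | $(1,0,0)$ | $2$ | $\eta_i-1$ |

Since $h\ge0$, all $3m$ coefficients are at least $1$.

We now evaluate $h$ at a random real point. Let $(b_i,c_i)$ be Gaussian with means $5/12$, variances $35/144$ and covariance $5/144$. With $\theta$ uniform on $[0,2\pi]$, set
$$
y_i=\frac{b_i+c_i}2-\frac14,\qquad u_j=\frac12+\frac1{\sqrt2}\cos\Big(\theta+\frac{2\pi j}3\Big).
$$
Every variable $w$ satisfies $\mathbb Ew^2=\mathbb Ew$. The common value is $5/12$ for $b_i$ and $c_i$, $1/6$ for $y_i$, and $1/2$ for $u_j$. Quadratic polynomials that agree on binary points thus have the same expectation, and Lemma 1(a) gives $\operatorname{qcr}(h)\le\mathbb Eh$.

At this random point $t_i=1/2$ and $u_1+u_2+u_3=3/2$, so $\ell=0$. Moreover, $\mathbb Eb_ic_i=\mathbb Eb_iy_i=\mathbb Ec_iy_i=5/24$. Each of the three products in the bracket therefore has expectation $-1/24$, and
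$$
\operatorname{qcr}(h)\le-1-\frac{3m}{24}=-1-\frac m8 .
$$
Part (a) now forces $\operatorname{gap}_0=1$. □

The loss disappears if the constant $1/2$ inside the square in (1) is replaced by a binary slack variable, as in the squared penalties of [13].

**Proposition 4.** *For every scheme with $m$ auxiliary variables, $f$ has a convex quadratization with $2m$ auxiliary binary variables whose continuous relaxation is at least as strong as `PQCR`.*

*Proof.* Take $v$ from Lemma 1(b), introduce binary variables $u_E$, and consider
$$
\operatorname{pqcr}(f,\mathcal E)+\|v(z)\|^2+W_0\sum_E(t_E-u_E)^2 .
$$
If $z$ is consistent, the minimum over $u$ is $f(x)$. Otherwise some $t_E$ lies outside $\{0,1\}$, and the value is at least $\max f$. □

## 4 The best scheme and penalty for a single monomial

Theorem 3 leaves open whether a different scheme can avoid the loss. We now optimize over the products as well, for $f=\pm x_{[n]}$. Here $W(h)=1+\operatorname{gap}(h)$.

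With constraints, the objective is $\pm z_{l([n])}z_{r([n])}$. By (2), `QCR` and `PQCR` then have gap $0$ for the negative monomial and at most $1/8$ for the positive one, on every scheme.

**Theorem 5.** *Let $n\ge4$, $m\ge0$ and $\lambda=\log_2(2+m/n)$.*

*(a) On any family of at most $m$ products, every penalty quadratization $h$ satisfies*
$$
W(h)\ge\frac n{96\lambda}\quad\text{if }f=-x_{[n]},\qquad
W(h)\ge\min\Big\{\frac n{96\lambda},\frac{\sqrt n}{16}\Big\}\quad\text{if }f=x_{[n]}.
$$
*(b) If $n-2\le m\le2^n$, both bounds are attained up to an absolute constant factor on schemes with at most $m$ auxiliary variables.*

In particular, for either sign, a gap bounded by a constant requires $m=2^{\Omega(n)}$.

### 4.1 The lower bounds

A penalty must resist the simultaneous change of many auxiliary variables. We use this to transfer a discrete derivative of $V$ from a random point to the neighborhood of $\mathbf 1$, where $f$ changes value.

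*Proof of Theorem 5(a).* Write $W=W(h)$ and $k=\lceil\lambda\rceil+1$, so that $k\le3\lambda$.

A uniformly random subset of $[n]$ has expected size $n/2$. On average it contains at most $m2^{-k-1}\le n/4$ members of $\mathcal E$ of size greater than $k$. Deleting one element from each of these, we find a set $R$ with $|R|\ge n/4$ that contains no such member.

Let $\xi$ be uniform among the binary vectors supported in $R$. On this subcube $V$ has degree at most $k$, and we write $V=\sum_{S\subseteq R}B_Ss_S$ as in Lemma 2. For $i\in R$, let $D_i$ be the difference between the values of $V$ at $\xi$ with coordinate $i$ set to $1$ and to $0$. Then

$$
D_i=\sum_{E\ni i}A_E\,\xi_{E\setminus\{i\}}=2\sum_{S\ni i}B_S\,s_{S\setminus\{i\}} .
$$

The second expression and Lemma 2(a) give

$$
\mathbb ED_i=2B_{\{i\}},\qquad \sum_{i\in R}\mathbb E\|D_i\|^2=4\sum_S|S|\,\|B_S\|^2\le4kW. \tag{3}
$$

The first expression shows that $D_i$ is the sum of the vectors $A_E$ over a set $\mathcal F_i$ of coordinates of $z$. Every $E\in\mathcal F_i$ contains $i$, and $\{i\}\in\mathcal F_i$.

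*Negative monomial.* All coordinates of $z(\mathbf 1)$ equal $1$, and $h(z(\mathbf 1))=-1$. Set the coordinates in $\mathcal F_i$ to $0$. The new binary point has $x=\mathbf 1-e_i$, so $h$ is nonnegative there. Hence $\|V(\mathbf 1)-D_i\|^2\ge\|V(\mathbf 1)\|^2+1$, that is,
$$
1\le\|D_i\|^2-2\langle V(\mathbf 1),D_i\rangle .
$$
Take expectations and sum over $R$. By (3) and Lemma 2(a),
$$
|R|\le4kW+4\sqrt W\,\Big\|\sum_{i\in R}B_{\{i\}}\Big\|\le8kW .
$$
Thus $W\ge n/(32k)\ge n/(96\lambda)$.

*Positive monomial.* At $z(\mathbf 1-e_i)$, the function $h$ and all coordinates in $\mathcal F_i$ vanish. Setting these coordinates to $1$ gives a binary point with $x=\mathbf 1$, where $h\ge1$. Hence
$$
1\le\|D_i\|^2+2\langle V(\mathbf 1-e_i),D_i\rangle .
$$
By (3), Cauchy–Schwarz and Lemma 2(a),
$$
|R|\le4kW+4\sqrt W\sum_{i\in R}\|B_{\{i\}}\|\le4kW+4\sqrt{|R|}\,W .
$$
One of the last two terms is at least $|R|/2$. Therefore $W\ge\min\{|R|/(8k),\sqrt{|R|}/8\}$, which gives the claim. □

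### 4.2 Matching constructions

The first construction uses the prefix scheme, called `QC` in [7], which has $n-2$ auxiliary variables.

**Proposition 6.** *For $n\ge4$, the positive monomial has a penalty quadratization on the prefix scheme with gap at most $(\sqrt n-1)/2$.*

*Proof.* Put $p_0=1$, $p_j=z_{[j]}$ for $1\le j<n$, and $p_n=0$. Let $\delta_j=p_{j-1}-p_j$ and $\mu=\sqrt n/4\ge1/2$. Define

$$
h=\sum_{j=1}^n\delta_jx_j+\mu\Big(\sum_{j=1}^n\delta_j^2-1\Big).
$$

On a consistent point, $\delta$ is a unit vector. It selects the first $j$ with $x_j=0$, or $j=n$ if there is none. Hence $h=x_{[n]}$ there.

On any binary point, the numbers $\delta_j\in\{0,\pm1\}$ sum to $1$. If $\nu$ of them equal $-1$, then $\nu+1$ equal $1$, and
$$
h\ge x_{[n]}-\nu+2\mu\nu\ge x_{[n]} .
$$
Finally, on binary points,
$$
h=\mu\sum_{j=1}^n\Big(\delta_j+\frac{2x_j-1}{4\mu}\Big)^2+\frac12-\mu-\frac n{16\mu},
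$$
and the constant equals $(1-\sqrt n)/2$. □

*Remark 2.* This improves on both penalties of [7]. Their penalty terms depend only on $|a_M|$, so the functions $h_\pm$ that they produce for $\pm x_{[n]}$ satisfy $h_-=h_+-2z_{l([n])}z_{r([n])}$. By (2), $W(h_-)\le\operatorname{gap}(h_+)+2$. Theorem 5(a) then shows that `ROS-Q*` and `ABCG-Q*` have gap $\Omega(n)$ for the positive monomial on every disjoint scheme.

The second construction enforces all products within a block at constant cost.

**Proposition 7.** *Let $k$ be an integer with $1\le k<n/2$. There is a scheme for $[n]$ with at most $6n2^k/k$ auxiliary variables on which both $x_{[n]}$ and $-x_{[n]}$ have penalty quadratizations with gap at most $2n/k$.*

*Proof.* Partition $[n]$ into groups of size $2k$, at most one smaller group of even size, and at most one singleton. Call the groups $G_1,\dots,G_\rho$. Then $2\le\rho\le n/(2k)+2\le3n/(2k)$. For $j\ge2$, split $G_1\cup\dots\cup G_j$ into $G_1\cup\dots\cup G_{j-1}$ and $G_j$.

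Consider an even group $G$, with halves $G'=\{b_1,\dots,b_\kappa\}$ and $G''=\{c_1,\dots,c_\kappa\}$. Starting from $G$, at step $j=1,\dots,\kappa$ split every current set $X$ into $X\setminus\{b_j\}$ and $X\setminus\{c_j\}$. This produces all $2^\kappa$ sets that contain exactly one element of each pair $\{b_j,c_j\}$. Split those that meet both halves into their intersections with $G'$ and $G''$. Split subsets of a half by removing one element at a time.

Every nonempty subset of $G'$ or $G''$ now occurs in the scheme, and the group contributes fewer than $2^{k+2}$ sets. Including the unions of groups, there are at most $\rho2^{k+2}\le6n2^k/k$ auxiliary variables.

For a half $J$ and $S\subseteq J$, define
$$
\delta_S=\sum_{S\subseteq T\subseteq J}(-1)^{|T\setminus S|}z_T,\qquad \pi_J=\frac12\Big(\sum_{S\subseteq J}\delta_S^2-1\Big).
$$
Möbius inversion gives $z_T=\sum_{S\supseteq T}\delta_S$, and in particular $\sum_S\delta_S=1$. So $\pi_J=\sum_S\delta_S(\delta_S-1)/2$ is a nonnegative integer on binary points. It vanishes exactly when $\delta$ is a unit vector, that is, when $z_T=x_T$ for all $T\subseteq J$. Also, $\operatorname{qcr}(\pi_J)\ge-1/2$.

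Let $\Pi$ be the sum of the following terms:

- $\pi_{G'}+\pi_{G''}$ for each even group $G$;
- Rosenberg's penalty for $z_G=z_{G'}z_{G''}$, for each even group $G$;
- $q_E$ for $E=G_1\cup\dots\cup G_j$, where $2\le j<\rho$.

Put $h=\pm z_{l([n])}z_{r([n])}+\Pi$. On binary points $\Pi$ is a nonnegative integer, and it vanishes on consistent points. If $\Pi=0$, then $h=f(x)$. If $\Pi\ge1$, then $h\ge\max f$. Hence $h$ is a penalty quadratization. By (1) and (2),
$$
\operatorname{gap}(h)\le\frac18+\frac{9\rho}8+\frac{\rho-2}8\le\frac{2n}k .\qquad\square
$$

*Proof of Theorem 5(b).* If $m<12n$, then $\lambda<4$, and Rosenberg's function on a disjoint scheme has gap at most $(n-1)/8$ by (1) and (2). Otherwise, apply Proposition 7 with
$$
k=\min\{\lfloor\log_2(m/6n)\rfloor,\ \lfloor(n-1)/2\rfloor\}.
$$
Since $m\le2^n$, we have $\lambda\le n$ and $k=\Omega(\lambda)$. In both cases the width is $O(n/\lambda)$. For the positive monomial, use Proposition 6 when it is better. □

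### 4.3 Extension to exact penalty functions

Adding one square to the negative monomial extends the lower bound to penalties that only preserve the optimal value. Let

$$
F(x,u)=G(x,u)-x_{[n]},\qquad G(x,u)=\Big(\sum_{i=1}^nx_i-\sum_{j=1}^{n-1}u_j\Big)^2 .
$$

Since $\min_uG(x,u)=x_{[n]}$, we have $\min F=0$. Every scheme for $F$ uses only products of $x$-variables. With constraints, (2) gives a gap of at most $1$.

**Theorem 8.** *Let $n\ge4$. On any family of at most $m$ products of $x$-variables, every exact penalty function for $F$ has gap at least $n/(96\lambda)-1$, where $\lambda=\log_2(2+m/n)$.*

*Proof.* Let $z$ consist of $x$ and the auxiliary variables. On consistent points, $h-G$ does not depend on $u$. Since the monomials $x_E$ are linearly independent, the multilinear form of $h-G$ has no term involving $u$. Thus $h=G+h'(z)$ on binary points. Minimizing over $u$ in $h\ge0$ gives $h'\ge-x_{[n]}$, so $h'$ is a penalty quadratization of the negative monomial.

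Let $\gamma=\operatorname{qcr}(h)$. Lemma 1(a) gives a polynomial identity
$$
G+h'-\gamma+\sum_E\alpha_E(z_E^2-z_E)+\sum_j\beta_j(u_j^2-u_j)=\|v(z,u)\|^2 .
$$
The function $G$ is constant in each direction $e_j-e_{j'}$ of $u$. Convexity therefore gives $\beta_j+\beta_{j'}\ge0$ for $j\ne j'$, and hence $\beta=\sum_j\beta_j\ge0$.

Substitute $\theta=\frac1n\sum_ix_i$ for every $u_j$, so that $G=\theta^2$. For binary $z$, the identity becomes
$$
h'-\gamma+1=\|v(z,\theta\mathbf 1)\|^2+(1-\theta)^2+(\beta+2)\,\theta(1-\theta).
$$
On binary points, $\theta(1-\theta)=\frac1n\sum_i(x_i-\theta)^2$. Hence $\operatorname{qcr}(h')\ge\gamma-1$, which means $W(h')\le\operatorname{gap}(h)+1$. Apply Theorem 5(a). □

### 4.4 Auxiliary variables that are not products

For comparison, consider arbitrary quadratizations of the negative monomial. These are the quadratic functions with $\min_yh(x,y)=-x_{[n]}$, where the binary vector $y$ has no prescribed meaning. Logarithmically many variables are then sufficient, and also necessary, for a bounded gap.

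**Proposition 9.** *The negative monomial has a convex quadratization with gap zero and $\log_2n+\log_2\log_2n+O(1)$ auxiliary variables. Every quadratization of it with $t$ auxiliary variables has width at least $n/(9\cdot2^t)$.*

*Proof.* Let $L=\lceil\log_2n\rceil$ and $L'=\lceil\log_2(L+1)\rceil$. Consider
$$
-1+y_0^2+\Big(n-\sum_ix_i-y_0-\sum_{j=1}^L2^{j-1}y_j\Big)^2+\Big(Ly_0-\sum_{j=1}^Ly_j-\sum_{j=1}^{L'}2^{j-1}w_j\Big)^2 .
$$
This convex function is at least $-1$ everywhere. On binary points it is an integer, and it equals $-1$ exactly when $y=0$, $w=0$ and $x=\mathbf 1$. For $x\ne\mathbf 1$, the value $0$ is attained with $y_0=1$.

For the lower bound, let $W=W(h)\ge1$. Write $h+W=\|c_y+A(J)\|^2$, where $J=\{i:x_i=0\}$ and $A(J)=\sum_{i\in J}A_i$. Every sum $A(J)$ lies within distance $\sqrt W$ of one of the $2^t$ points $-c_y$. Call a set of such sums *separated* if all distances in it exceed $2\sqrt W$. A separated set has at most $2^t$ elements.

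Let $c=c_y$ for a minimizer $y$ at $x=\mathbf 1$. Then $\|c\|^2=W-1$ and $\|A_i\|^2+2\langle c,A_i\rangle\ge1$ for all $i$. Take any set $I$ of $\lfloor8W\rfloor+1$ indices. If all signed sums $\sum_{i\in I}\pm A_i$ had norm at most $2\sqrt W$, we would get
$$
|I|\le\sum_{i\in I}\|A_i\|^2+2\langle c,A(I)\rangle\le8W,
$$
a contradiction. So $I$ has a partition $I^+\cup I^-$ such that $d=A(I^+)-A(I^-)$ has norm greater than $2\sqrt W$.

Let $P$ be a separated set that uses no index of $I$, and let $p^*\in P$ maximize $\langle p,d\rangle$. Then $(P+A(I^-))\cup\{p^*+A(I^+)\}$ is separated and has one more element. Starting from $\{0\}$ and using disjoint sets $I$, we obtain $2^t\ge n/(9W)$. □

## 5 Polynomials of fixed degree

### 5.1 A square-root upper bound

In fixed degree, we obtain good penalty weights from the `PQCR` solution.

**Theorem 10.** *Consider a scheme with $m$ auxiliary variables, each representing a product of at most $k$ variables. Some penalty quadratization on this scheme satisfies*
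$$
W(h)\le\left(1+\tfrac14\,12^k\sqrt m\right)W_0 .
$$

*Proof.* Take $v$ from Lemma 1(b), and set
$$
h=\operatorname{pqcr}(f,\mathcal E)+\|v\|^2+\sum_{F\in\mathcal E}\mu_Fq_F,\qquad \mu_F=2\sqrt{W_0}\sum_{E\in\mathcal E:\,E\supseteq F}\|A_E\| .
$$
For binary $z=(x,y)$, convexity of the squared norm gives
$$
\|v(z)\|^2\ge\|V(x)\|^2-2\sqrt{W_0}\sum_{E:\,z_E\ne x_E}\|A_E\| .
$$
Each $E$ in this sum contains a minimal set $F\in\mathcal E$ with $z_F\ne x_F$, and $q_F\ge1$ for that set. The penalties thus cover the decrease, and $h\ge f(x)$.

By Cauchy–Schwarz and Lemma 2(b), $\sum_{E\in\mathcal E}\|A_E\|\le6^k\sqrt{mW_0}$. Each $E$ has at most $2^k$ subsets, so $\sum_F\mu_F\le2\cdot12^k\sqrt m\,W_0$. By (1), the bound decreases by at most one eighth of this sum. □

### 5.2 Cubic polynomials

Let $N_3(f)=\sum_{|M|=3}|a_M|$. In a penalty quadratization, changing one auxiliary coordinate of $z(x)$ cannot decrease $h$. This means that

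$$
(1-2x_E)\langle A_E,V(x)\rangle\ge-\tfrac12\|A_E\|^2\qquad(|E|\ge2,\ x\in\{0,1\}^n). \tag{4}
$$

**Theorem 11.** *For every cubic polynomial $f$ and every scheme for $f$, every penalty quadratization satisfies $W(h)\ge N_3(f)/46$.*

*Proof.* Put $W=W(h)$. All members of $\mathcal E$ are pairs. In the variables $s=2x-\mathbf 1$, we can therefore write
$$
V=B_\emptyset+\sum_iB_is_i+\sum_{i<j}B_{ij}s_is_j,\qquad A_{\{i,j\}}=4B_{ij}.
$$
Take $s$ with $s_i=s_j=1$, and add the inequalities (4) for $E=\{i,j\}$ at $s$ and at $-s$. This gives $\sum_ls_l\langle B_{ij},B_l\rangle\le2\|B_{ij}\|^2$. Maximizing over the other signs yields

$$
\sum_{l\ne i,j}|\langle B_{ij},B_l\rangle|\le2\|B_{ij}\|^2-\langle B_{ij},B_i+B_j\rangle . \tag{5}
$$

Now compare coefficients in $f-\operatorname{qcr}(h)=\|V\|^2$. Let $\sigma$ be the sum of the coefficients of $s_1,\dots,s_n$ in $f$. Then
$$
\frac{a_{\{i,j,l\}}}8=2\big(\langle B_{ij},B_l\rangle+\langle B_{il},B_j\rangle+\langle B_{jl},B_i\rangle\big),
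$$
$$
\sigma=2\Big\langle B_\emptyset,\sum_iB_i\Big\rangle+2\sum_{i<j}\langle B_{ij},B_i+B_j\rangle .
$$
Summing (5) over all pairs, we obtain
$$
N_3(f)\le32\sum_{i<j}\|B_{ij}\|^2+16\Big\langle B_\emptyset,\sum_iB_i\Big\rangle-8\sigma .
$$
The vector $\sum_iB_i$ is half the difference of two values of $V$, so its norm is at most $\sqrt W$. Lemma 2(a), applied to $f-\operatorname{qcr}(h)-W/2$, gives $|\sigma|\le3W/2$. With $b=\|B_\emptyset\|$, we conclude that
$$
N_3(f)\le32(W-b^2)+16b\sqrt W+12W\le46W .\qquad\square
$$

**Example 1.** Let $p=4^j$ with $j\ge1$, and let $H=(J_4-2I_4)^{\otimes j}$, where $J_4$ is the all-ones matrix. Then $H$ has entries $\pm1$, $H^TH=pI$ and $H\mathbf 1=\sqrt p\,\mathbf 1$. Encode $n=3p$ binary variables as sign vectors $s,u,w\in\{-1,1\}^p$, and let

$$
f=\sum_{i=1}^ps_i(Hu)_i(Hw)_i .
$$

Forms of this kind go back to Bohnenblust and Hille [4] and appear in Forrelation [1]. Take the scheme formed by the $m=p^2$ pairs of an $s$-variable and a $u$-variable. Since $\|Hu\|^2=\|Hw\|^2=p^2$,
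$$
f+p^2=\tfrac12\sum_i\big(s_i(Hu)_i+(Hw)_i\big)^2 .
$$
The function $f$ is odd in $s$ and equals $p^2$ at $s=u=w=\mathbf 1$. Hence `PQCR` is exact and $W_0=2p^2$.

On the other hand, $N_3(f)=8p^3$. By Theorem 11, every penalty quadratization, on this scheme or any other scheme for $f$, has
$$
W(h)\ge\frac{4p^3}{23}=\frac2{23}\sqrt m\,W_0 .
$$
The order $\sqrt m$ in Theorem 10 is therefore optimal.

**Corollary 12.** *For every cubic polynomial, the width of `ROS-Q*` on any scheme is at most $280$ times the width of any penalty quadratization on any scheme.*

*Proof.* Nesterov's theorem [15] (see also [13, Proposition 2.3]) states that every quadratic function $g$ of binary variables satisfies
$$
\min g\le\tfrac2\pi\operatorname{qcr}(g)-\left(1-\tfrac2\pi\right)\operatorname{qcr}(-g).
$$
Adding this to the same inequality for $-g$ shows that $\min g-\operatorname{qcr}(g)\le3(\max g-\min g)$.

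Let $\Delta=\max f-\min f$ and $N=N_3(f)$. The part of $f$ of degree at most two has minimum at least $\min f-N$, and its values lie in an interval of length $\Delta+N$. A cubic monomial has at most two auxiliary sets. By (1) and (2), the remaining terms of Rosenberg's function thus have `QCR` bound at least $-5N/4$.

The width of `ROS-Q*` is therefore at most $4\Delta+6N$. Every penalty quadratization $h$ satisfies $\Delta\le W(h)$ and $N\le46W(h)$. □

### 5.3 Additional products

Theorem 11 uses the fact that a scheme for a cubic polynomial contains only pairs. A weaker bound survives when arbitrary products are added. We do not optimize its exponent.

**Theorem 13.** *There is an absolute constant $c>0$ such that, for every $f$ and every family of at most $m$ products, where $m\ge2$, every penalty quadratization satisfies*
$$
W(h)\ge\frac{c\,N_3(f)}{\sqrt n\,(\log_2m)^{18}} .
$$
*For the polynomial of Example 1, width $O(W_0)$ therefore requires $2^{\Omega(n^{1/36})}$ products.*

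*Proof.* Let $W=W(h)$ and $k=\lceil\log_2m\rceil+4$, and choose $R\subseteq[n]$ uniformly. The triples inside $R$ carry on average one eighth of $N_3(f)$. They thus carry at least $N_3(f)/16$ with probability at least $1/16$. The probability that $R$ contains a member of $\mathcal E$ of size greater than $k$ is at most $1/32$.

Fix a set $R$ for which the first event holds and the second fails, and set $z_E=0$ for $E\not\subseteq R$. This preserves (4) and the bound $\|V\|^2\le W$. At the cost of a factor $16$, we may therefore assume that $V$ has degree at most $k$.

Below, $E$ ranges over sets of size two or three. Put $U(x)=\sum_EA_Ex_E$ and $\phi_E(x)=\langle A_E,V(x)\rangle$. Lemma 2(c) gives $\|U\|=O(k^6\sqrt W)$ on binary points. Lemma 2(b), applied to the cubic $U$, then gives $\sum_E\|A_E\|^2=O(k^{12}W)$.

By (4), $|\phi_E(x)|\le(1-2x_E)\phi_E(x)+\|A_E\|^2$. Hence, for binary $x$,
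$$
\sum_E|\phi_E(x)|\le\langle U(\mathbf 1)-2U(x),V(x)\rangle+\sum_E\|A_E\|^2=O(k^{12}W).
$$

Let $\psi_E(x)=\sum_{|F|\le3}\langle A_E,A_F\rangle x_F$ be the truncation of $\phi_E$ to degree three. For each choice of signs, apply Lemma 2(c) to $\sum_E\pm\phi_E$, and then Lemma 2(b) to $\sum_E\pm\psi_E$. This yields
$$
\sum_E|\psi_E(x)|=O(k^{18}W)\qquad\text{for all }x\in\{-1,1\}^n .
$$
Bonami's inequality implies that a polynomial $\psi$ of degree at most three in independent uniform signs satisfies $(\mathbb E\psi^2)^{1/2}\le27\,\mathbb E|\psi|$ [17, Chapter 9]. Averaging over $x$, we get
$$
\sum_E\Big(\sum_{|F|\le3}\langle A_E,A_F\rangle^2\Big)^{1/2}=O(k^{18}W).
$$

For a triple $M$, the coefficient $a_M$ is the sum of $\langle A_F,A_{F'}\rangle$ over the ordered pairs with $F\cup F'=M$. In each pair, one of the sets has size two or three. For each such set $E$, at most $4n$ sets $F$ satisfy $|E\cup F|=3$. Cauchy–Schwarz now gives $N_3(f)=O(\sqrt n\,k^{18}W)$.

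The last assertion follows because $N_3(f)=\Theta(nW_0)$ in Example 1. □

## 6 Conclusion

We have measured the cost of replacing product constraints by penalties before a quadratic convex reformulation. For exact penalty functions on a given scheme, the worst-case factor on the gap is exactly $1+m/8$. For penalty quadratizations of one monomial, the best width is determined up to constants for every $m$ between $n-2$ and $2^n$. For penalty quadratizations in fixed degree, the worst-case factor on the width has order $\sqrt m$. Better penalties help in some cases, as Proposition 6 shows, but no choice of penalty removes these losses. One slack variable per product does remove them.

The lower bounds concern root relaxations of unconstrained reformulations, convexified in the same variables. They do not cover the linearized penalty models of [7] or relaxations strengthened by cutting planes, and they do not bound the running time of branch-and-bound.

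Two questions remain open. The first is whether an exponential separation holds for exact penalty functions when arbitrary products may be added, since Theorem 8 allows only products of the $x$-variables. The second is the correct dependence on $n$ and $m$ in Theorem 13.
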